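# A uniform lower bound on the mixing time of the Glauber dynamics for graph colourings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Glauber dynamics for graph colourings has long been expected to need $\Omega(n\log n)$ steps to mix on every graph with $n$ vertices. The known general bounds deteriorate as the maximum degree $\Delta$ grows. We prove the conjecture for the chain which proposes a uniformly random vertex and colour: there is an absolute constant $c>0$ such that its mixing time is at least $cn\log n$, for every $k\ge2$ and every $k$-colourable graph. For the heat-bath version of the chain we prove the same bound on all graphs with $c$ depending only on $k$, and for $k\ge(1+\delta)\Delta$ with $c$ depending only on $\delta$. The method uses a multiple-step coupling in which the distance is allowed to grow. The coupling controls the fluctuations of a test statistic for a short time, and analytic continuation extends this control to the time required.

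## 1 Introduction

This paper concerns the number of steps which the Glauber dynamics must take before it produces a nearly uniform colouring of a graph. Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$. A step of the *Glauber dynamics* proposes a vertex and one of $k$ colours, both uniformly at random, and accepts the proposal if the resulting colouring is proper. In the *heat-bath* version, the chosen vertex instead receives a uniformly random colour among those absent from its neighbourhood.

Upper bounds for these chains have been studied since the work of Jerrum [10]. Dyer, Goldberg, Greenhill, Jerrum and Mitzenmacher [6] analysed path coupling [3] over many steps, building on [4], and obtained $O(n\log n)$ mixing on regular triangle-free graphs for some $k<2\Delta$. Very recently Boban et al. [2] proved an $O(n\log n)$ bound for the heat-bath chain when $k\ge(1+\delta)\Delta$ and $\Delta\ge\Delta_0(\delta)$, and Mizgerd [12] proved polynomial mixing for $k\ge\Delta+2$.

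Bounds of order $n\log n$ are customarily called optimal. The authors of [6] record the general belief that a matching lower bound holds, and prove it for the graph with no edges. The difficulty is that coupon collecting does not give a proof. Even without edges, the chain can mix while about $\sqrt n$ vertices have never been chosen [1]. When edges are present, the vertices which have been chosen might conspire to conceal a far larger number which have not.

Dyer, Goldberg and Jerrum [7] proved the lower bound for paths. Hayes and Sinclair [9] proved it for general spin systems of bounded degree, with a constant of order $1/(\Delta\log^2\Delta)$. They also gave spin systems which mix in $O(n\log n/\log\Delta)$ steps, so a bound which is uniform in $\Delta$ must use some property of the model. Ding and Peres [5] obtained such a bound for the ferromagnetic Ising model, using monotonicity. They expected an analogue for colourings, and remarked that it would need new ideas.

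Our main result, Theorem 3.2, is that **the mixing time of the Glauber dynamics is at least $cn\log n$ for every $k\ge2$ and every $k$-colourable graph, where $c>0$ is an absolute constant**. No relation between $k$, $\Delta$ and $n$ is assumed.

For the heat-bath chain, the version considered in [5], Theorem 4.1 gives the same bound on every graph with a constant depending only on $k$. That theorem covers any system of pairwise hard constraints whose single-site marginals are bounded away from zero. The range $k>\Delta$ is much easier, and there Theorem 3.1 gives explicit constants for both chains. In particular the upper bound of [2] has the right order on every graph to which it applies, and for $k\ge2\Delta$ both chains need $(\frac12-o(1))n\log n$ steps. We do not obtain a constant independent of $k$ for the heat-bath chain when $k\le(1+o(1))\Delta$.

We now outline the argument, measuring time in units of $n$ steps. Start the chain in equilibrium and consider the overlap between the initial and current states. If the overlap is built from functions which relax at rate $\gamma$, then reversibility keeps its mean above $e^{-\gamma t}$ times its initial value. The problem is to show that the overlap is concentrated. A coupling in which disagreements multiply at rate $\kappa$ does this only until time of order $(\log n)/\kappa$, and the usual estimate of $\kappa$ is $\Delta/k$, which is unbounded. Three observations remove this dependence.

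- The variance of the overlap is a bounded analytic function of complex time. Hence its smallness persists after the coupling has failed, and what matters is the product $\gamma\kappa$.
- Among vertices of degree at most $Kk$, disagreements multiply at rate only $O(K^{3/4})$, in mean square under the stationary distribution.
- A vertex of degree about $Kk$ always supports a local function which relaxes at rate $O(K^{-1}\log^2K)$.

The product of the last two rates tends to zero as $K$ grows, which leaves room to choose a suitable scale of degrees by the pigeonhole principle.

The estimate for the mean is the complete monotonicity argument of Hayes and Sinclair [9], and the preliminary reduction to a spectral gap of at least $1/\log n$ follows Ding and Peres [5]. Combining a bound on the speed of propagation with analyticity in time is reminiscent of the proof of exponential clustering for gapped quantum systems by Hastings and Koma [8]. The next section describes the method in general. Section 3 applies it to colourings, and Section 4 treats the heat-bath chain.

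## 2 Lower bounds using an expanding coupling

We begin with some notation. Let $\Omega$ be a finite set of assignments of spins to a set $V$ of $n$ sites, with $|\Omega|\ge2$, and let $\pi$ be a positive probability distribution on $\Omega$. For each $v\in V$ let $P_v$ be a stochastic matrix which is reversible with respect to $\pi$ and changes only the spin at $v$. The chain of interest is $P=n^{-1}\sum_vP_v$. Its *mixing time* $\tau$ is the least $t$ such that
$$\mathrm{d_{TV}}(P^s(x,\cdot),\pi)\le(2e)^{-1}\qquad\text{for all }x\in\Omega\text{ and }s\ge t,$$
with $\tau=\infty$ if there is none. Note that $\tau\ge1$. Logarithms are natural unless a base is shown, and we write $\Lambda=\log n$.

It is convenient to work in continuous time. For $U\subseteq V$ put
$$L_U=\sum_{v\in U}(P_v-I),\qquad Q^U_t=e^{tL_U}.$$
Thus $Q^U_t$ updates each site of $U$ at rate 1 and leaves the other sites fixed. It is reversible with respect to $\pi$. We omit $U$ when $U=V$, and define
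$$\bar d(t)=\sum_x\pi(x)\,\mathrm{d_{TV}}(Q_t(x,\cdot),\pi).$$
For a function $W$ on pairs of states, let
$$\|W\|_*^2=\sum_{v\in V}\sum_{x\ne y}\pi(x)P_v(x,y)\,W(x,y)^2 .$$
The Dirichlet form is $\mathcal E(f)=-\langle f,Lf\rangle_\pi=\frac12\|f(y)-f(x)\|_*^2$. The *spectral gap* $\lambda$ is the largest number such that $\lambda\operatorname{Var}f\le\mathcal E(f)$ for all $f$. Expectations and variances of functions on $\Omega$ are taken under $\pi$.

The first lemma is standard (see [11]).

**Lemma 2.1** *Let $0<\eta<1$ and $16/(\eta^2n)\le T\le\Lambda/2$. If $\lambda<1/\Lambda$ or $\bar d(T)>1/4$, then $\tau>(1-\eta)nT$.*

**Proof.** Suppose that $\tau\le(1-\eta)nT$. The matrix $Q_T$ is the expectation of $P^N$, where $N$ is Poisson with mean $nT$. By Chebyshev's inequality, $\mathrm{Prob}[N<\tau]\le1/16$. So every row of $Q_T$ is within $(2e)^{-1}+1/16<1/4$ of $\pi$, and $\bar d(T)\le1/4$.

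Now take a mean-zero eigenfunction $f$ of $-L$ with eigenvalue $\lambda$, and evaluate $Q_Tf$ where $|f|$ is largest. This gives $e^{-\lambda T}\le1/2$, so $\lambda\ge(\log2)/T>1/\Lambda$. □

We may therefore assume that $\lambda\ge1/\Lambda$, and we seek a statistic which shows that $\bar d(T)$ is large. A *probe of rate $\gamma$* is a function $F$ from $\Omega$ to a Euclidean space such that
$$\mathbf E F=0,\qquad\mathbf E|F|^2=1,\qquad\mathcal E(F)\le\gamma,$$
where $\mathcal E$ is summed over the coordinates. Necessarily $\gamma\ge\lambda$. Given a family $(F_v)_{v\in S}$ of $m\ge1$ probes, define the *overlap*
$$R(x,y)=\sum_{v\in S}\langle F_v(x),F_v(y)\rangle .$$
Let $R_t=R(X_0,X_t)$, where $(X_t)$ is the continuous-time chain with $X_0$ drawn from $\pi$.

For weights $\ell:V\to[0,\infty)$, with Euclidean norm $\|\ell\|$, put
$$\rho_\ell(x,y)=\sum_{v:\,x(v)\ne y(v)}\ell(v).$$
A function $f$ is *$\ell$-Lipschitz* if $|f(x)-f(y)|\le\rho_\ell(x,y)$ for all $x,y$. We say that $\ell$ *controls* $R$ if $R(x,\cdot)$ is $\ell$-Lipschitz for every $x$.

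**Lemma 2.2** *Suppose that $\lambda>0$, that the probes have rate $\gamma$ and that $\ell$ controls $R$. Then*
$$\bar d(T)\ \ge\ 1-\frac{4e^{2\gamma T}}{m^2}\left(\operatorname{Var}R_T+\frac{\|\ell\|^2}{\lambda}\right).$$

**Proof.** Let $(\Phi_p)$ list all the coordinates of all the probes. By the spectral theorem,
$$\mathbf ER_t=\sum_p\langle\Phi_p,Q_t\Phi_p\rangle_\pi=\int e^{-tu}\,\nu(du),$$
where $\nu$ is a positive measure on $[0,\infty)$ with mass $m$ and first moment $\sum_v\mathcal E(F_v)\le\gamma m$. Jensen's inequality gives $\mathbf ER_T\ge me^{-\gamma T}$.

If $X$ and $X'$ are independent samples from $\pi$, then $R(X,X')$ has mean zero given $X$. Its second moment is at most $\|\ell\|^2/\lambda$, since an $\ell$-Lipschitz function has Dirichlet form at most $\|\ell\|^2$. Finally, $\bar d(T)$ is the total variation distance between $(X_0,X_T)$ and $(X,X')$. Apply Chebyshev's inequality, under both laws, to the event $R>\frac12\mathbf ER_T$. □

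To bound the variance we use a coupling of the chain restricted to $U$. Let $W^U_t(x,y)$ be the least expected value of $\rho_\ell$ over all couplings of $Q^U_t(x,\cdot)$ and $Q^U_t(y,\cdot)$. Then
$$|Q_t^Uf(x)-Q_t^Uf(y)|\le W_t^U(x,y)\qquad\text{for every }\ell\text{-Lipschitz }f.\tag{1}$$
The right-hand side does not depend on $f$. This matters because our test function $R(X_0,\cdot)$ depends on the initial state.

**Lemma 2.3** *Suppose that $\lambda>0$ and that $\ell$ controls $R$. Let $\omega=\sup_{s\le t}\|W_s^U\|_*$ and $m'=|V\setminus U|$. Then there is a number $z$ with $|z|\le\max|R|$ such that*
$$\mathbf E|R_t-z|\le\omega\left(\sqrt{t+2/\lambda}+t\sqrt{m'}\right).$$
*If $U=V$ then $\operatorname{Var}R_t\le\omega^2(t+2/\lambda)$.*

**Proof.** Let $R^U_t$ be the analogue of $R_t$ for the restricted chain, and let $z=\mathbf ER_t^U$. Write $f_x=R(x,\cdot)$ and $g(x)=(Q_t^Uf_x)(x)$. Since $R$ is symmetric, $|f_x-f_y|\le\rho_\ell(x,y)=W_0^U(x,y)$ pointwise. Together with (1) this gives $|g(x)-g(y)|\le W_t^U(x,y)+W_0^U(x,y)$. Hence $\operatorname{Var}g\le2\omega^2/\lambda$.

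Next put $\Gamma(f)(x)=\sum_{v\in U}\sum_yP_v(x,y)(f(y)-f(x))^2$. Differentiating $Q_s^U[(Q^U_{t-s}f)^2]$ with respect to $s$ shows that
$$Q^U_t(f^2)-(Q^U_tf)^2=\int_0^tQ^U_s\,\Gamma(Q^U_{t-s}f)\,ds .$$
Take $f=f_x$, bound the integrand by (1), evaluate at $x$ and average over $\pi$. As $\pi$ is stationary, the expected conditional variance of $R_t^U$ given $X_0$ is at most $t\omega^2$. Therefore $\operatorname{Var}R^U_t\le\omega^2(t+2/\lambda)$, which proves the last assertion.

To pass to the full chain, use the identity
$$Q_t-Q_t^U=\int_0^tQ_s\,L_{V\setminus U}\,Q^U_{t-s}\,ds .$$
Apply it to the $\ell$-Lipschitz function $|f_x-z|$, evaluate at $x$ and average. By (1), stationarity and the Cauchy–Schwarz inequality,
$$\mathbf E|R_t-z|-\mathbf E|R^U_t-z|\le\int_0^t\sum_{v\notin U}\sum_{x\ne y}\pi(x)P_v(x,y)W^U_{t-s}(x,y)\,ds\le t\omega\sqrt{m'} .$$
The lemma follows. □

The next lemma is a case of the classical two-constants theorem (see [13]).

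**Lemma 2.4** *Let $f$ be an entire function with $|f|\le1$ on the closed right half-plane. Suppose that $|f|\le\delta\le1$ on the real interval $[0,s]$. Then $|f(t)|\le\delta^{s/(2t)}$ for all real $t\ge s>0$.*

**Proof.** We may assume that $t>s$. For $\operatorname{Re}w>0$ define $g(w)=f(\sqrt{w^2+s^2})$, using the principal square root. Then $g$ is analytic, satisfies $|g|\le1$, and extends continuously to the imaginary axis. Moreover $|g(\mathrm iy)|\le\delta$ for $|y|\le s$.

Put $w_0=\sqrt{t^2-s^2}$ and let $\zeta$ be a standard Cauchy variable. The Poisson inequality for the subharmonic function $\log|g|$ gives
$$\log|f(t)|=\log|g(w_0)|\le\mathbf E\log|g(\mathrm iw_0\zeta)|\le\mathrm{Prob}[\,|\zeta|\le s/t\,]\,\log\delta .$$
The function $u\mapsto\mathrm{Prob}[|\zeta|\le u]$ is concave and equals $1/2$ at $u=1$. So the last probability is at least $s/(2t)$. □

We now combine these estimates. Call a family of $m$ probes *$B$-regular* if each probe satisfies $|F_v|\le B$, and $R$ is controlled by some $\ell$ with $\|\ell\|\le B\sqrt m$. Say that $U$ has *growth $(B,\kappa)$* if
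$$\|W_t^U\|_*\le Be^{\kappa t}\|\ell\|\qquad\text{for all }t\ge0\text{ and all weights }\ell .$$

**Theorem 2.1** *Let $B\ge3$, $\lambda\ge1/B$, $0<T\le B$ and $\kappa,\xi>0$. Suppose that there is a $B$-regular family of $m$ probes of rate $\gamma$, and a set $U$ with growth $(B,\kappa)$ such that $|V\setminus U|+1\le2me^{-\xi}$. Then*
$$\bar d(T)\ge1-24B^5e^{2\gamma T-\theta},\qquad\text{where}\quad\theta=\frac\xi8\min\left\{1,\frac{\xi}{4\kappa T}\right\}.$$

**Proof.** Let $t\le T$. In Lemma 2.3 we have $\omega\le B^2\sqrt m\,e^{\kappa t}$ and
$$\sqrt{t+2/\lambda}+t\sqrt{m'}\le B\sqrt{2(m'+1)}\le2B\sqrt m\,e^{-\xi/2}.$$
Since $|R_t-z|\le2B^2m$, it follows that
$$\operatorname{Var}R_t\le2B^2m\,\mathbf E|R_t-z|\le4B^5m^2e^{\kappa t-\xi/2}.\tag{2}$$

With the notation of Lemma 2.2,
$$\mathbf ER_t^2=\sum_{p,q}\langle\Phi_p\Phi_q,Q_t(\Phi_p\Phi_q)\rangle_\pi .$$
So $\mathbf ER_t$ and $\mathbf ER_t^2$ are both finite sums of terms $\beta e^{-ut}$ with $\beta,u\ge0$. Their values at $t=0$ are $m$ and at most $B^4m^2$, respectively. Hence $f(t)=\operatorname{Var}R_t/(4B^5m^2)$ extends to an entire function which is bounded by 1 on the right half-plane.

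By (2), $|f|\le e^{-\xi/4}$ on $[0,s]$, where $s=\min\{T,\xi/(4\kappa)\}$. Lemma 2.4 gives $\operatorname{Var}R_T\le4B^5m^2e^{-\theta}$. Also
$$\|\ell\|^2/\lambda\le B^3m\le2B^3m^2e^{-\xi}\le2B^3m^2e^{-\theta}.$$
Now apply Lemma 2.2. □

In Theorem 2.1 the probes must greatly outnumber the sites outside $U$. The following form of the theorem arranges this by choosing among a sequence of scales.

**Theorem 2.2** *For all $a,b\ge1$ there are $c\in(0,\frac12]$ and $n_0$ with the following property. Let $n\ge n_0$, $\lambda\ge1/\Lambda$ and $B=\Lambda^b$. Suppose that there are sets $V=S_0\supseteq S_1\supseteq\cdots$ such that, whenever $S_j$ is non-empty,*

*(i) there is a $B$-regular family of probes, indexed by $S_j$, of rate $\gamma_j=a(j+1)^22^{-j}$;*

*(ii) the set $V\setminus S_{j+1}$ has growth $(B,\kappa_j)$, where $\kappa_j=a2^{3j/4}$.*

*Then $\bar d(c\Lambda)>1/4$.*

**Proof.** Put $J_j=(j+1)(j+2)$ and
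$$M=\sup_{j\ge0}\ \kappa_jJ_j^2\max\{\gamma_j,\gamma_j^{4/5}\}.$$
This is finite because $3/4<4/5$. Take $c=1/(128M)$ and $T=c\Lambda$.

If $S_j$ is non-empty then $\gamma_j\ge\lambda$, so $S_j$ is empty for large $j$. The numbers
$$\xi_j=\log\frac{|S_j|+1}{|S_{j+1}|+1}$$
therefore sum to $\log(n+1)$. Since $\sum_j1/J_j=1$, some $j$ has $\xi_j\ge\Lambda/J_j$. For this $j$ the set $S_j$ is non-empty and $|S_{j+1}|+1\le2|S_j|e^{-\xi_j}$. So Theorem 2.1 applies, with $U=V\setminus S_{j+1}$ and
$$\theta\ge\frac{\Lambda}{32\kappa_jJ_j^2}\ge\frac{\Lambda}{32M}\max\{\gamma_j,\gamma_j^{4/5}\}.$$
It follows that $2\gamma_jT\le\theta/2$. Since $\gamma_j\ge1/\Lambda$, it also follows that $\theta\ge\Lambda^{1/5}/(32M)$. Hence
$$\bar d(T)\ge1-24\Lambda^{5b}\exp\left(-\Lambda^{1/5}/(64M)\right),\tag{3}$$
which tends to 1. □

## 3 Applying the method to graph colourings

Let $k\ge2$, let $\Omega$ be the set of proper $k$-colourings of $G$, assumed non-empty, and let $\pi$ be uniform. Write $N(v)$ for the set of neighbours of $v$. Colour $i$ is *open* at $v$ in the colouring $x$ if no neighbour of $v$ has colour $i$. In that case $x^{v,i}$ denotes the colouring obtained by giving $v$ the colour $i$. For the Glauber dynamics, $P_v(x,x^{v,i})=1/k$ for each open $i\ne x(v)$.

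The simplest probe at $v$ is the *colour probe*
$$F_v(x)=(1-1/k)^{-1/2}\bigl(\mathbf 1[x(v)=i]-1/k\bigr)_{1\le i\le k}.$$
It has $|F_v|=1$, and mean zero by the symmetry between the colours. Let $p_v$ be the probability that a given colour is open at $v$. A change of colour at $v$ moves $F_v$ by squared distance $2/(1-1/k)$, so for the Glauber dynamics
$$\mathcal E(F_v)=\frac{kp_v-1}{k-1}\le p_v\le1.\tag{4}$$
For the heat-bath chain $P_v$ is an orthogonal projection, so again $\mathcal E(F_v)\le1$. Note also that
$$|\langle F_v(x),F_v(y)-F_v(y')\rangle|\le2\cdot\mathbf 1[y(v)\ne y'(v)].\tag{5}$$

Section 3.1 bounds the growth of disagreements, Section 3.2 constructs slow probes at vertices of large degree, and Section 3.3 puts the two together. First we deal with the case $k>\Delta$, where one-step path coupling is enough.

**Theorem 3.1** *Let $G$ have maximum degree at most $\Delta$, where $1\le\Delta<k$. Then $\tau\ge(u-o(1))n\log n$, where*
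$$u=\min\Bigl\{\frac12,\frac{k}{4\Delta}\Bigr\}\ \text{ for the Glauber dynamics},\qquad u=\min\Bigl\{\frac12,\frac{k-\Delta}{2\Delta}\Bigr\}\ \text{ for the heat-bath chain}.$$
*The term $o(1)$ depends only on $n$.*

**Proof.** Extend the chain to improper colourings, and consider two colourings which differ at one vertex. For the Glauber dynamics, the usual coupling [6, Section 3.1] removes the disagreement with probability at least $(k-\Delta)/(kn)$, and creates another with probability at most $\Delta/(kn)$. For the heat-bath chain, coupled maximally, these probabilities are $1/n$ and at most $\Delta/((k-\Delta)n)$.

Define $\kappa\ge0$ by $u=1/(2(1+\kappa))$. In both cases the path coupling lemma [3] shows that each step multiplies the expected Hamming distance by at most $1+\kappa/n$. In continuous time the factor is at most $e^{\kappa t}$.

Take the colour probes at all $n$ vertices, with $\ell\equiv2$. Then $\|W_t\|_*^2\le4ne^{2\kappa t}$. We may assume that $n$ is large and $u\ge1/\Lambda$. Put $T=u(\Lambda-2\log\Lambda)$. If $\lambda\ge1/\Lambda$, Lemmas 2.2 and 2.3 give
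$$\bar d(T)\ge1-64\Lambda\,e^{2(1+\kappa)T}/n=1-64/\Lambda .$$
Apply Lemma 2.1 with $\eta=1/\Lambda$. □

The constant $1/2$ cannot be improved. On the graph with no edges, the $\chi^2$-distance from $\pi$ after $t$ steps is at most $(1+(k-1)e^{-2t/n})^n-1$, so $\tau\le\frac12n\log(nk)+O(n)$.

For the rest of this section we consider only the Glauber dynamics, and $\Delta$ is arbitrary.

### 3.1 A multiple-step coupling for the Glauber dynamics

A proposal which creates a disagreement is rejected by one of the two copies of the chain. A rejection can be blamed on a single neighbour, whereas an acceptance depends on all the neighbours. Along any chain of disagreements, one of the two copies has rejected at least half of the proposals. We count the chains from the point of view of that copy.

**Lemma 3.1** *Let $K\ge1$, and let $U$ be a set of vertices of degree at most $Kk$. Then $U$ has growth $\bigl(4\sqrt{1+\Delta/k},\,3K^{3/4}\bigr)$.*

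**Proof.** Fix $t$, the weights $\ell$, and an ordering of $V$. For each $w\in U$ and each colour $i$, let proposals $(w,i)$ arrive as an independent Poisson process of rate $1/k$. Let $x$ and $y$ be proper colourings which differ only at $v$, where $v$ need not lie in $U$. Run $X$ from $x$ and $Y$ from $y$ with the same proposals.

Call a pair $(w,i)$ a *slot*. It is *occupied* in a colouring which gives $w$ the colour $i$. An *$X$-trail* of length $r\ge0$ consists of slots $(w_0,i_0),\dots,(w_r,i_r)$ and times $0=s_0<s_1<\dots<s_r\le s_{r+1}=t$ with the following properties.

- For $1\le q\le r$, the vertex $w_q$ lies in $U\cap N(w_{q-1})$, and $(w_q,i_{q-1})$ is proposed at time $s_q$. Writing $x'$ for the state of $X$ just before $s_q$, we have $x'(w_q)\ne i_{q-1}$ and $i_q\in\{i_{q-1},x'(w_q)\}$.
- For $1\le q\le r$, either $i_{q-1}$ is open at $w_q$ in $x'$ (an *accepted step*), or $w_{q-1}$ is the first neighbour of $w_q$ which has colour $i_{q-1}$ in $x'$ (a *blocked step*).
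- For $0\le q\le r$, the slot $(w_q,i_q)$ is either occupied in $X$ throughout $[s_q,s_{q+1}]$, or unoccupied throughout.

A trail is *good* if at least half of its steps are blocked. Define $Y$-trails in the same way.

We claim that if $X_t(u)\ne Y_t(u)$, then some good $X$-trail or good $Y$-trail starts at $(v,x(v))$ or $(v,y(v))$ and has $w_r=u$.

Say that a slot is *disputed* when it is occupied in exactly one copy. A single proposal cannot vacate a slot in one copy and fill it in the other. So the copy which occupies the slot does not change while the dispute lasts.

Suppose that a dispute over $(w,i)$ begins at a time $s>0$, with the proposal $(w,i')$. If neither copy occupied the slot before, then $i'=i$. If both did, then $i'\ne i$, and $i$ was the colour of $w$ in both copies. In either case $w$ did not have colour $i'$ in either copy, and exactly one copy accepts the proposal. In the copy which rejects it, let $w'$ be the first neighbour of $w$ with colour $i'$. Then $(w',i')$ is disputed at time $s$, and that dispute began earlier.

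Start from the slot $(u,X_t(u))$ at time $t$ and repeat this step. We eventually reach a slot which has been disputed since time 0, and this is $(v,x(v))$ or $(v,y(v))$. The resulting sequence is both an $X$-trail and a $Y$-trail, and each of its steps is blocked for exactly one of the copies. This proves the claim.

Let $h(x,w,i)$ be the expected sum of $\ell(w_r)$ over all good $X$-trails starting at $(w,i)$, when $X_0=x$. The claim gives
$$W_t^U(x,y)\le\sum_{i\in\{x(v),y(v)\}}\bigl(h(x,v,i)+h(y,v,i)\bigr).\tag{6}$$
Give the triple $(x,w,i)$ the mass $\mu(x,w,i)=\pi(x)$ if $x(w)=i$, and $\mu(x,w,i)=\pi(x)/k$ otherwise. Square (6), use the symmetry between $x$ and $y$, and sum over transitions. This yields
$$\|W^U_t\|_*^2\le8\sum_x\frac{\pi(x)}k\sum_v\sum_{i\ne x(v)}\bigl(h(x,v,x(v))^2+h(x,v,i)^2\bigr)\le8\|h\|^2_{L^2(\mu)}.\tag{7}$$

We estimate $h$ using three operators on $L^2(\mu)$. Let $\mathcal S_sg(x,u,i)$ be the expectation of $g(X_s,u,i)$, with $X_0=x$, on the event that the occupancy of $(u,i)$ does not change during $[0,s]$. For a fixed slot and a fixed occupancy, this is a symmetric substochastic matrix and $\mu$ is constant. So $\|\mathcal S_s\|\le1$. The other two operators are
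$$\mathcal Bg(x,u,i)=\frac1k\sum_w\bigl(g(x,w,i)+g(x,w,x(w))\bigr),$$
where the sum is over those $w\in U$ whose first neighbour of colour $i$ is $u$, and
$$\mathcal Ag(x,u,i)=\frac1k\sum_w\bigl(g(x^{w,i},w,i)+g(x^{w,i},w,x(w))\bigr),$$
where the sum is over those $w\in U\cap N(u)$ at which $i$ is open and $x(w)\ne i$.

Each proposal arrives at rate $1/k$ independently of the past. Hence the Markov property gives
$$h=\sum_{r\ge0}\ \sum_{\mathcal M_1,\dots,\mathcal M_r}\ \int_{0<s_1<\dots<s_r<t}\mathcal S_{s_1}\mathcal M_1\mathcal S_{s_2-s_1}\cdots\mathcal M_r\mathcal S_{t-s_r}\,g_0\ ds_1\cdots ds_r .\tag{8}$$
Here $g_0(x,w,i)=\ell(w)$, and the inner sum is over the words in $\mathcal A$ and $\mathcal B$ in which at least half of the letters are $\mathcal B$. Note that $\|g_0\|^2\le2\|\ell\|^2$.

We use the Schur test: if a non-negative matrix $\mathcal M$ has row sums at most $\alpha_1$, and $\mu\mathcal M\le\alpha_2\mu$ pointwise, then its norm on $L^2(\mu)$ is at most $\sqrt{\alpha_1\alpha_2}$. In both $\mathcal A$ and $\mathcal B$, the row $(x,u,i)$ has sum at most $2\deg(u)/k$. Now consider a column $(x',w,i')$, where necessarily $w\in U$.

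For $\mathcal B$, all contributing rows have mass $\pi(x')$ and entry $1/k$. There is at most one such row if $x'(w)\ne i'$. If $x'(w)=i'$ there is at most one for each colour. So $\mu\mathcal B\le\mu$.

For $\mathcal A$, all contributing rows have mass $\pi(x')/k$ and entry $1/k$, and have $i=x'(w)$. There are at most $Kk$ choices for $u$. If $x'(w)\ne i'$ then the previous colour of $w$ must be $i'$. If $x'(w)=i'$ there are at most $k$ choices for the previous colour. So $\mu\mathcal A\le K\mu$.

When restricted to the rows with $u\in U$, the operators therefore satisfy
$$\|\mathcal B\|\le\sqrt{2K},\qquad\|\mathcal A\|\le\sqrt2\,K .$$
Only these rows of $\mathcal M_2,\dots,\mathcal M_r$ are used in (8). Allowing all rows of $\mathcal M_1$ costs a factor of at most $\sqrt{1+\Delta/k}$. There are at most $2^r$ words of length $r$, and each has at least $r/2$ letters $\mathcal B$. Thus
$$\|h\|_{L^2(\mu)}\le\sqrt{1+\Delta/k}\ \sum_{r\ge0}\frac{t^r}{r!}\bigl(2\sqrt2\,K^{3/4}\bigr)^r\,\sqrt2\,\|\ell\| .$$
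Substituting into (7) completes the proof. □

### 3.2 Slow probes at vertices of large degree

Consider a vertex of large degree. If its colour rarely changes, then its colour probe is slow. Otherwise, the number of its neighbours with a given colour must travel between 0 and its large mean, and we show that it can only do so slowly. The argument is a version of the familiar deduction of concentration from a spectral gap. We state it for any chain of the kind considered in Section 2.

A *count* is a function $N(x)=\sum_{w\in V}\mathbf 1[x(w)\in A_w]$, where each $A_w$ is a set of spins, possibly empty.

**Lemma 3.2** *Suppose that $\lambda>0$. Let $N$ be a count with mean $D\ge2^{14}$, such that $\pi(N=0)\ge1/D$. Then there is a 1-Lipschitz function $\varphi$, with $0\le\varphi\le\sqrt{2D+32/\lambda}$, such that $g=\varphi(\sqrt N)$ satisfies*
$$\operatorname{Var}g\ge\frac1{2D},\qquad\mathcal E(g)\le\frac{256\lceil\log_2D\rceil^2}{D}\operatorname{Var}g .$$

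**Proof.** Put $Z=\sqrt N$. By reversibility, the Dirichlet form of a function of $N$ can be computed from the transitions which decrease $N$. These decrease it by 1 and have total rate at most $N$. Since $(\sqrt N-\sqrt{N-1})^2\le1/N$, every 1-Lipschitz $\varphi$ satisfies
$$\mathcal E(\varphi(Z))\le\pi\bigl(N\ge1,\ \varphi(\sqrt N)\ne\varphi(\sqrt{N-1})\bigr).\tag{9}$$

First suppose that $\pi(Z>\sqrt D/4)\ge1/2$. Let $r=\lceil\log_2D\rceil$ and $\sigma=\sqrt D/(4r)$, so that $\sigma\ge2$. Put $u_q=\pi(Z\le q\sigma)$. Since $u_0\ge1/D\ge2^{-r}$ and $u_r\le1/2$, there is some $q<r$ with $u_{q+1}\le2u_q$. Take
$$\varphi(z)=\min\{\sigma-1,(z-q\sigma)^+\}.$$
The event in (9) implies that $Z\le(q+1)\sigma$, so $\mathcal E(g)\le2u_q$. Also $g=0$ with probability $u_q$, and $g=\sigma-1$ with probability at least $1/2$. Hence
$$\operatorname{Var}g\ge u_q(\sigma-1)^2/2\ge u_q\sigma^2/8 .$$
This is at least $1/(2D)$, and $\mathcal E(g)/\operatorname{Var}g\le16/\sigma^2=256r^2/D$.

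Next suppose that $\pi(Z\le\sqrt D/4)>1/2$. Let $H=\sqrt{2D+32/\lambda}$ and $\psi=(Z-H)^+$. By Markov's inequality, $\pi(\psi>0)\le D/H^2\le1/2$. The Cauchy–Schwarz inequality and (9) then give
$$\mathbf E\psi^2\le2\operatorname{Var}\psi\le\frac{2\mathcal E(\psi)}{\lambda}\le\frac{2D}{\lambda H^2}\le\frac D{16}.$$
Take $\varphi(z)=\min\{z,H\}$, so that $g=Z-\psi$. In $L^2(\pi)$, the norm of $g$ is at least $3\sqrt D/4$, and so the norm of $(g-\sqrt D/4)^+$ is at least $\sqrt D/2$. Comparing two independent copies of $g$, we obtain
$$\operatorname{Var}g\ge\pi(g\le\sqrt D/4)\ \mathbf E\bigl[((g-\sqrt D/4)^+)^2\bigr]\ge D/8 .$$
Since $\mathcal E(g)\le1$ by (9), the lemma holds in this case too. □

We record two consequences. First, since $(q+1)^22^{-q}\le9/4$ for all integers $q\ge0$,
$$256\lceil\log_2D\rceil^2/D\le576(j+1)^22^{-j}\qquad\text{whenever }D>2^j.\tag{10}$$
Second, the ratio $\mathcal E(g)/\operatorname{Var}g$ is at least $\lambda$. So, if $\lambda\ge1/\Lambda$ and $n$ is large, then under the hypotheses of the lemma
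$$D\le\Lambda^2,\qquad0\le\varphi\le\sqrt3\,\Lambda .\tag{11}$$

For colourings, let $S_0=V$ and $S_j=\{v:\deg(v)>2^jk\}$ for $j\ge1$.

**Lemma 3.3** *Suppose that $\lambda\ge1/\Lambda$ and that $n$ exceeds a suitable absolute constant. Then $\Delta/k\le\Lambda^2$. Moreover, each non-empty $S_j$ indexes a $\Lambda^6$-regular family of probes of rate $2^{14}(j+1)^22^{-j}$.*

**Proof.** Fix $v$ and put $D=\deg(v)/k$. Let $N_i$ be the number of neighbours of $v$ with colour $i$. By symmetry, $\mathbf EN_i=D$ and $\pi(N_i=0)=p_v$.

Suppose that $D\ge2^{14}$. If $p_v<1/D$ then the colour probe has rate $1/D$, by (4), and hence $D\le1/\lambda\le\Lambda$. Otherwise Lemma 3.2 applies to $N_1$, and $D\le\Lambda^2$ by (11). This proves the first assertion.

In the second case, put $g_i=\varphi(\sqrt{N_i})$ and define the *counting probe*
$$F_v(x)=\left(\frac{g_i(x)-\mathbf Eg_1}{\sqrt{k\operatorname{Var}g_1}}\right)_{1\le i\le k}.$$
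By symmetry this is a probe of rate $\mathcal E(g_1)/\operatorname{Var}g_1$.

If $j\le14$, use the colour probe at every $v\in S_j$. If $j>14$, use the colour probe when $p_v<1/D$, and the counting probe otherwise. The required rate follows from (4) and (10).

It remains to check regularity. By (11), each coordinate of a counting probe has absolute value at most $\sqrt{6/k}\,\Lambda^2$, so $|F_v|\le3\Lambda^2$. Suppose that $y$ and $y'$ differ at $d$ neighbours of $v$. Then $\sum_i|N_i(y)-N_i(y')|\le2d$, and so the coordinates of $F_v(y)-F_v(y')$ have absolute values summing to at most $2d\sqrt{2/k}\,\Lambda$. Hence
$$|\langle F_v(x),F_v(y)-F_v(y')\rangle|\le7\Lambda^3d/k .$$
Together with (5), this shows that the overlap is controlled by
$$\ell(w)=7\Lambda^3\bigl(\mathbf 1[w\in S_j]+|N(w)\cap S_j|/k\bigr).$$
The adjacency matrix of $G$ has norm at most $\Delta$. Therefore $\|\ell\|\le7\Lambda^3(1+\Delta/k)\sqrt{|S_j|}\le\Lambda^6\sqrt{|S_j|}$. □

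### 3.3 The mixing time of the Glauber dynamics

We can now prove the main result.

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. For every $k\ge2$ and every $k$-colourable graph on $n$ vertices, the mixing time of the Glauber dynamics for $k$-colourings satisfies*
$$\tau\ge cn\log n .$$

**Proof.** Take $a=2^{14}$ and $b=6$ in Theorem 2.2, and let $c'$ be the constant which it provides. Let $n$ be large, and suppose first that $\lambda\ge1/\Lambda$. Lemma 3.3 gives hypothesis (i).

The vertices of $V\setminus S_{j+1}$ have degree at most $2^{j+1}k$. By Lemma 3.1 and the bound $\Delta/k\le\Lambda^2$, this set has growth $(\Lambda^6,\,6\cdot2^{3j/4})$. This gives hypothesis (ii), and so $\bar d(c'\Lambda)>1/4$.

Thus either $\lambda<1/\Lambda$ or $\bar d(c'\Lambda)>1/4$. Lemma 2.1, with $\eta=1/2$, gives $\tau>c'n\Lambda/2$. The remaining values of $n$ are bounded and $\tau\ge1$, so they are covered by decreasing the constant. □

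The proof gives a little more. By (3), if $\lambda\ge1/\log n$ then at continuous time $c'\log n$ the chain is at distance $1-o(1)$ from $\pi$ for all but a fraction $o(1)$ of the initial colourings.

## 4 The heat-bath dynamics

In this section we allow general pairwise constraints. Each vertex $v$ has a finite set $C_v$ of at least two spins, which carry positive weights. Each edge $vw$ has a non-empty set of forbidden pairs in $C_v\times C_w$. The state space $\Omega$ consists of the assignments with no forbidden pair, and $\pi$ is proportional to the product of the weights.

A neighbour *blocks* the spin $i$ at $w$ if its own spin forms a forbidden pair with $i$. The heat-bath update $P_w$ chooses an unblocked spin with probability proportional to its weight.

**Theorem 4.1** *For every $\alpha>0$ there is a constant $c(\alpha)>0$ with the following property. Suppose that $\pi(x(v)=i)\ge\alpha$ for all $v\in V$ and $i\in C_v$. Then the mixing time of the heat-bath dynamics is at least $c(\alpha)\,n\log n$.*

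*In particular, for $k\ge2$ the heat-bath chain for $k$-colourings of any $k$-colourable graph has mixing time at least $c(1/k)\,n\log n$.*

**Proof.** Note that $|C_v|\le1/\alpha$. As in the proof of Theorem 3.2, it suffices to verify the hypotheses of Theorem 2.2 when $\lambda\ge1/\Lambda$ and $n$ is large in terms of $\alpha$. We take $b=7$, $S_0=V$ and $S_j=\{v:\deg(v)>2^j\}$ for $j\ge1$.

We begin with (i). At any vertex $v$, the indicator of a fixed spin has variance at least $\alpha/2$. After centring and scaling it is a probe of rate 1, bounded by $\sqrt{2/\alpha}$. We use these probes when $j$ is less than a constant $j_0(\alpha)$.

Now let $v\in S_j$ with $j\ge j_0(\alpha)$. Some spin $i\in C_v$ occurs in a forbidden pair on at least $\alpha\deg(v)$ of the edges at $v$. Let $N$ count the neighbours which block $i$. Its mean $D$ is at least $\alpha^2\deg(v)$, and
$$\pi(N=0)\ge\pi(x(v)=i)\ge\alpha .$$
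For suitable $j_0$ we have $D\ge\max\{2^{14},1/\alpha\}$, so Lemma 3.2 applies. By (10), the function $F_v=(g-\mathbf Eg)/\sqrt{\operatorname{Var}g}$ is a probe of rate $O_\alpha((j+1)^22^{-j})$.

By (11) we have $|F_v|\le3\Lambda^2$ and $\deg(v)\le\Lambda^2/\alpha^2$. Hence $\Delta\le\Lambda^3$. Changing the spin of one neighbour changes $F_v$ by at most $\sqrt2\,\Lambda$. So for every $j$ the overlap is controlled by
$$\ell(w)=5\Lambda^3\bigl(\mathbf 1[w\in S_j]+|N(w)\cap S_j|\bigr),$$
and $\|\ell\|\le\Lambda^7\sqrt{|S_j|}$. This proves (i), with $a$ depending only on $\alpha$.

For (ii), let $U$ consist of vertices of degree at most $K$, where $K\ge1$. Start two copies from states $x,y$ which differ only at $v$. Update the same vertices at the same times, and make the same choice whenever the two sets of unblocked spins agree.

Suppose that the copies disagree at a vertex $w$ which has been updated. At its last update, some spin was blocked in exactly one copy. The first neighbour which blocked it in that copy was then a vertex of disagreement. Repeating this step, we trace any disagreement at time $t$ back along a walk $v=w_0,w_1,\dots,w_r$, where $w_1,\dots,w_r\in U$ are updated at increasing times.

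Call the step from $w_{q-1}$ to $w_q$ *blocked* in a copy if, at that update, $w_{q-1}$ is the first neighbour blocking some spin at $w_q$ in that copy. Each step of our walk is blocked in at least one copy, so one copy has at least half of the steps blocked.

Let $h(x,v)$ be the expected sum of $\ell(w_r)$ over all timed walks from $v$ with at least half of their steps blocked, for a single copy started at $x$. Then $W_t^U(x,y)\le h(x,v)+h(y,v)$. Hence $\|W_t^U\|_*\le2\|h\|_{L^2(\mu)}$, where now $\mu(x,u)=\pi(x)$.

The function $h$ is at most the right-hand side of (8), with $g_0(x,u)=\ell(u)$, with $\mathcal S_s=Q_s^U$ acting on the first coordinate, and with
$$\mathcal Ag(x,u)=\sum_{w\in U\cap N(u)}\ \sum_{x'}P_w(x,x')\,g(x',w).$$
The operator $\mathcal B$ is the same sum, restricted to those $w$ for which the step from $u$ to $w$ is blocked in $x$. Both operators have row sums at most $\deg(u)$. Each $P_w$ preserves $\pi$, and in any state at most $1/\alpha$ neighbours of $w$ are the first to block some spin. So $\mu\mathcal A\le K\mu$ and $\mu\mathcal B\le\mu/\alpha$.

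On the rows with $u\in U$, the Schur test gives $\|\mathcal A\|\le K$ and $\|\mathcal B\|\le\sqrt{K/\alpha}$. Allowing all rows in the first factor costs at most $\sqrt{1+\Delta}$. Summing over words as in Lemma 3.1, we find that
$$\|W^U_t\|_*\le2\sqrt{1+\Delta}\,\exp\bigl(2\alpha^{-1/2}K^{3/4}t\bigr)\,\|\ell\| .$$
Taking $K=2^{j+1}$ and using $\Delta\le\Lambda^3$ proves (ii). □

The examples of Hayes and Sinclair [9] show that some hypothesis is needed in Theorem 4.1. For instance, the hard-core model on the complete graph with fugacity $1/n$ mixes in $O(n)$ steps, and there each vertex is occupied with probability only $1/(2n)$.

Two questions remain. The constant in Theorem 3.2 is very small, and we do not know whether it can be replaced by $\frac12-o(1)$ for all graphs, as it can when $k\ge2\Delta$. For the heat-bath chain, Theorems 3.1 and 4.1 give a constant independent of $k$ only when $k$ is bounded or $k/\Delta$ exceeds $1+\delta$ for a fixed $\delta>0$. Outside these ranges a vertex with few open colours may take each of them at a rate much larger than $1/k$, and the proof of Lemma 3.1 does not apply.
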